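# THE CONNECTIVITY OF THE SET OF LOW-RANK POSITIVE SEMIDEFINITE MATRICES SUBJECT TO AFFINE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal B$ be a non-empty intersection of the cone of positive semidefinite $n\times n$ matrices with an affine subspace of codimension $\binom{r+2}{2}-c$, where $r\ge1$ and $c\ge 0$. Let $\mathcal B_r$ be the set of matrices of rank at most $r$ in $\mathcal B$. We prove that $\mathcal B_r$ is $(c-2)$-connected. Suppose in addition that $\mathcal B$ is bounded and $n\ge r+2$. Then $\mathcal B_r$ is $(c-1)$-connected, apart from exceptions which we characterize, and every exception yields an embedding of $\mathbb{RP}^{r+1}$ in the sphere $\mathbb S^{r+1+c}$. For $c=0$ this gives a theorem of Barvinok. For $c=1$ it shows that the matrices provided by the Barvinok–Pataki bound form a connected set. The least $c$ admitting an exception lies between $r-O(\log r)$ and $r+1$, and equals $r+1$ when $r+1$ is a power of 2. We give applications to motions of linkages and to multiple eigenvalues.

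*Key words and phrases.* positive semidefinite matrices, rank, connectivity, linkages, embeddings of projective spaces.

## 1. Introduction

Let $\mathcal K_n$ be the cone of positive semidefinite matrices in the space $Sym_n$ of real symmetric $n\times n$ matrices. Throughout the paper, $\mathcal A\subset Sym_n$ is an affine subspace of codimension $m$ for which $\mathcal B=\mathcal K_n\cap\mathcal A$ is non-empty, and $r$ is a positive integer. We put

$$\mathcal B_r=\{X\in\mathcal B:\ \operatorname{rank}X\le r\}\qquad\text{and}\qquad c=\binom{r+2}{2}-m .$$

The first part of the following theorem is the Barvinok–Pataki bound, see [Barvinok 1995] and [Pataki 1998]. The second is the main result of [Barvinok 2001].

**(1.1) Theorem.** *If $c\ge1$, then $\mathcal B_r\ne\emptyset$. The same is true for $c=0$, provided $\mathcal B$ is bounded and $n\ge r+2$.*

We ask whether the matrices found in this way can be deformed into one another without raising the rank. More generally, we ask how highly connected $\mathcal B_r$ must be, and whether boundedness is always worth one constraint, as it is in Theorem 1.1.

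Recall that a space is *$k$-connected* if it is non-empty and $\pi_j$ is trivial for $0\le j\le k$. Thus $(-1)$-connected means non-empty, and we regard every space as $(-2)$-connected. No smoothness or genericity is assumed in what follows.

**(1.2) Theorem.** *If $c\ge1$, then $\mathcal B_r$ is $(c-2)$-connected.*

This is sharp for every $n\ge r+1$ and $m\ge1$. Let $n=r+1$ and let $\mathcal A$ pass through the identity matrix inside the hyperplane $\operatorname{tr}X=n$. Then $\mathcal B$ is a $c$-dimensional convex body and $\mathcal B_r$ is its boundary sphere. If we impose the same equations on the leading block of a larger matrix, then $\mathcal B$ becomes unbounded and this sphere is a retract of $\mathcal B_r$.

For bounded $\mathcal B$ we determine what happens in the next degree. Let

$$\mathcal W=\{Q\in Sym_n:\ \operatorname{tr}(QX)=0\ \text{ for all } X\in\mathcal A\}.$$

For $n\ge r+1$, we call $\mathcal A$ *exceptional* if every non-zero $Q\in\mathcal W$ has at least $n-r$ positive eigenvalues. Equivalently, the quadratic form of every such $Q$ takes both signs on every $(r+1)$-dimensional subspace of $\mathbb R^n$.

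**(1.3) Theorem.** *Suppose that $\mathcal B$ is bounded, $n\ge r+1$ and $c\ge0$. If $\mathcal A$ is not exceptional, then $\mathcal B_r$ is $(c-1)$-connected. If $\mathcal A$ is exceptional, then*

$$\widetilde H_{c-1}(\mathcal B_r;\mathbb Z)\cong\begin{cases}\mathbb Z&\text{if } r \text{ is even or } n=r+1,\\ \mathbb Z/2&\text{otherwise.}\end{cases}$$

Here $\widetilde H_{-1}(\emptyset;\mathbb Z)=\mathbb Z$. For $n=r+1$ the exceptional sets $\mathcal B_r$ are boundaries of convex bodies, as above. For larger $n$ there is a topological obstruction.

**(1.4) Theorem.** *Suppose that $\mathcal B$ is bounded, $n\ge r+2$, $c\ge 0$ and $\mathcal A$ is exceptional. Then $\mathbb{RP}^{r+1}$ embeds smoothly in $\mathbb S^{r+1+c}$.*

**(1.5) Corollary.** *Suppose that $\mathcal B$ is bounded, $n\ge r+2$ and $c\ge0$. Then $\mathcal B_r$ is $(c-1)$-connected in each of the following cases:*

*(a) $c\le1$;*

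*(b) $m\ge2$ and $n\ge2r+1$;*

*(c) $r+1$ is a power of $2$ and $c\le r$;*

*(d) $c\le r-1-6\log_2(r+1)$.*

*In particular, $\mathcal B_r$ is path-connected whenever $m\le\binom{r+2}{2}-1$.*

For every $r$ and every $c$ with $r+1\le c<\binom{r+2}{2}$, there is an exceptional subspace with $n=r+2$ and $\mathcal B$ bounded (Example 4.1). Hence the range in (c) is exact, and the range in (d) is exact up to a logarithmic term, which we do not determine. The conclusion cannot be strengthened to $c$-connectivity (Example 2.4).

Some special cases and relatives of these results are known. For bounded $\mathcal B$ and $c\ge2$, the set $\mathcal B_r$ contains the one-skeleton of $\mathcal B$, and its path-connectedness can be deduced from [Larman and Rogers 1970]. Under a smoothness assumption it also follows from Theorem 1 of [Waldspurger and Waters 2020], which sharpens [Boumal, Voroninski and Bandeira 2020]: for $c\ge 2$, a generic linear function has no non-global local minima on $\mathcal B_r$. Waldspurger and Waters show that such minima do occur for $c=1$, so that approach does not reach Corollary 1.5(a).

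For $r=1$ we are dealing with intersections of real quadrics, whose homology is related to the inertia of the forms in $\mathcal W$ in [Agrachev and Lerario 2012]. A theorem of [Lyubich and Markus 1997] is a rank one case of the Hermitian version of Theorem 1.3 (see Section 4.4). The passage from existence to connectedness has a well-known model in complex algebraic geometry, see [Fulton and Lazarsfeld 1981]. To our knowledge, for general $r$ the higher connectivity, the case $c=1$ and the description of the exceptions are new.

**Comparison with polytopes.** Consider a generic bounded section of the non-negative orthant, of codimension $m$ and of dimension greater than $k$. Its points with at most $m+k$ non-zero coordinates form the $k$-skeleton of a simple polytope. This skeleton is $(k-1)$-connected, and Theorem 1.2 is the semidefinite counterpart of that fact, with $k=c-1$. However, the $k$-th reduced homology group of the skeleton is never zero, and its rank can be arbitrarily large. By Theorem 1.3, the corresponding group for a bounded section of $\mathcal K_n$ is cyclic, and it vanishes unless $\mathcal A$ is exceptional.

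Section 2 applies the theorems to graphs of distances and Section 3 proves them. Section 4 contains examples and consequences in matrix theory.

## 2. An Application to Distance Geometry

Let $G$ be a connected simple graph with vertices $1,\dots,n+1$, with $m$ edges, and with a weight $\rho_e\ge0$ on each edge $e$. A *realization* of $G$ in $\mathbb R^r$ is a choice of points $v_1,\dots,v_{n+1}\in\mathbb R^r$ such that $\|v_i-v_j\|=\rho_e$ for every edge $e=\{i,j\}$. Points may coincide and edges may cross. We assume that $G$ has a realization in some dimension. Let $M_r(G)$ be the space of its realizations in $\mathbb R^r$ modulo all isometries.

**(2.1) Reformulation.** As in [Barvinok 2001], we put $v_{n+1}=0$ and pass to the Gram matrix $X$ of $v_1,\dots,v_n$. Each edge gives an equation $b_e^tXb_e=\rho_e^2$, where $b_e$ is a standard basis vector or a difference of two such vectors. The $\binom{n+1}{2}$ squared distances are linear coordinates on $Sym_n$, so these equations define a subspace $\mathcal A$ of codimension exactly $m$. The set $\mathcal B$ is bounded because $G$ is connected. Taking the Gram matrix gives a continuous bijection of the compact space $M_r(G)$ onto $\mathcal B_r$, hence a homeomorphism.

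**(2.2) Theorem.** *Suppose that $G$ is connected, is realizable in some Euclidean space, and has $\binom{r+2}{2}-c$ edges, where $c\ge0$. If $G$ has exactly $r+2$ vertices and admits an affinely independent realization, then $M_r(G)$ is a sphere of dimension $c-1$ (empty for $c=0$). In all other cases $M_r(G)$ is $(c-1)$-connected.*

*Proof.* In the first case $\mathcal B$ is a $c$-dimensional convex body with boundary $\mathcal B_r$. In the remaining cases with $n\le r+1$, the set $\mathcal B_r=\mathcal B$ is convex.

Let $n\ge r+2$. Choose distinct edges $e,f$ and numbers $\alpha,\beta$, not both zero, with $\alpha\rho_e^2+\beta\rho_f^2=0$. Then $Q=\alpha b_eb_e^t+\beta b_fb_f^t$ is a non-zero element of $\mathcal W$ of rank at most 2. One of $\pm Q$ has at most one positive eigenvalue, while $n-r\ge2$. So $\mathcal A$ is not exceptional and Theorem 1.3 applies. □

For $c=0$ this is the connected case of Theorem 2.5 of [Barvinok 2001]. The next case concerns *motions*, that is, continuous paths of realizations.

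**(2.3) Corollary.** *Let $p$ and $q$ be realizations in $\mathbb R^r$ of a connected weighted graph $G$ with $m$ edges.*

*(a) If $m\le\binom{r+2}{2}-1$ and $G$ is not $K_{r+2}$ with one edge deleted, then some motion in $\mathbb R^r$ takes $p$ to $q$ or to a mirror image of $q$.*

*(b) If $r\ge2$, $m\le\binom{r+1}{2}$ and $G$ is not $K_{r+1}$, then some motion in $\mathbb R^r$ takes $p$ to $q$.*

*Proof.* In both cases $M_r(G)$ is connected by Theorem 2.2. The realizations with $v_{n+1}=0$ form an algebraic set, whose finitely many components are path-connected and invariant under $SO(r)$. Since the quotient by $O(r)$ is connected, there are at most two components, and if there are two then every reflection exchanges them. This proves (a). In case (b), Theorem 2.2 applied to $r-1$ gives a realization in a hyperplane through the origin. It is fixed by a reflection, so there is only one component. □

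For instance, take a connected linkage in $\mathbb R^3$ with at most nine bars, other than the triangular bipyramid. It can be moved from any position to any other, up to reflection.

For comparison, two realizations in $\mathbb R^r$ of an arbitrary graph are joined by a motion in $\mathbb R^{2r}$, see [Bezdek and Connelly 2002]. For cycles, [Schütz 2013] gives connectivity bounds that do not depend on the number of edges.

**(2.4) Example.** Let $r+2\le m\le\binom{r+2}{2}$ and let $H$ be a connected graph with $r+2$ vertices and $m-1$ edges. Form $G$ by joining a new vertex to a vertex $u$ of $H$, and give all edges weight 1. By Theorem 2.2, $M_r(H)$ is a sphere of dimension $c=\binom{r+2}{2}-m$. The forgetful map $M_r(G)\to M_r(H)$ has a section, which places the new vertex at a fixed neighbor of $u$ in $H$. Hence $M_r(G)$ is not $c$-connected. In particular, nine bars cannot be replaced by ten above.

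## 3. Proofs

We fiber the matrices of each rank over the Grassmannian of their ranges. This is the usual resolution of a determinantal variety, and the range plays the part that the null space plays in [Barvinok 2001].

**(3.1) Topological tools.** A map is *$k$-connected*, $k\ge0$, if it is bijective on $\pi_j$ for $j<k$ and surjective on $\pi_k$, for all base points. A pair is $k$-connected if its inclusion map is. A composition of $k$-connected maps is $k$-connected.

In the following three facts, all sets are compact and semialgebraic, and all maps are continuous and semialgebraic. Such a set can be triangulated compatibly with finitely many such subsets, see Chapter 9 of [Bochnak, Coste and Roy 1998].

(a) By the theorem of [Smale 1957], a surjection with $(k-1)$-connected fibers is $k$-connected. We use the following consequence. *Let $P'\subset P$ and $f:P\to Y$. If each non-empty fiber of $f$ is contractible and meets $P'$ in a $(k-1)$-connected set, then $(P,P')$ is $k$-connected.* Indeed, $P\to f(P)$ is a weak homotopy equivalence and $P'\to f(P)$ is $k$-connected.

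(b) *Let $f:(P,P')\to(Y,Y')$ map $P\setminus P'$ bijectively onto $Y\setminus Y'$. Then $f$ induces an isomorphism of relative homology. If $(P,P')$ is $k$-connected, so is $(Y,Y')$.* Indeed, by compactness $Y$ is obtained by gluing $P$ to $Y'$ along $P'$. If $(P,P')$ is $k$-connected, then $P$ is homotopy equivalent relative to $P'$ to a complex built from $P'$ with cells of dimension greater than $k$, see Section 4.1 of [Hatcher 2002].

(c) *If $g:P\to[0,\infty)$, then the inclusion $\{g=0\}\subset\{g\le\epsilon\}$ is a homotopy equivalence for all small $\epsilon>0$.* See [Durfee 1983] and Chapter 9 of [Bochnak, Coste and Roy 1998].

**(3.2) The faces of $\mathcal B$.** Let $Gr_s$ be the Grassmannian of $s$-dimensional subspaces of $\mathbb R^n$. Identifying subspaces with orthogonal projections makes it a compact connected algebraic set. For $L\in Gr_s$, let $Sym(L)$ be the space of symmetric matrices with range in $L$, and let

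$$F_L=\mathcal B\cap Sym(L),\qquad F'_L=\{X\in F_L:\ \operatorname{rank}X<s\}.$$

The positive semidefinite matrices of rank $s$ form the interior of the cone $\mathcal K_n\cap Sym(L)$ in $Sym(L)$. Therefore either $F'_L=F_L$, or $F_L$ contains a matrix of rank $s$ and

$$F'_L=\partial F_L,\qquad \dim F_L=\dim\big(\mathcal A\cap Sym(L)\big)\ge\binom{s+1}{2}-m. \tag{3.2.1}$$

Here $\partial$ denotes the relative boundary.

To handle unbounded sets, we write $F^\tau=\{X\in F:\operatorname{tr}X\le \tau\}$. If $F\subset\mathcal K_n$ is closed, then $F^\tau$ is compact.

**(3.3) Lemma.** *Let $F\subset\mathcal K_n$ be a closed convex set of dimension $d\ge1$ with $F^\tau\ne\emptyset$. Then $(\partial F)^\tau$ is either contractible or a sphere of dimension $d-1$.*

*Proof.* If $F^\tau=F$, then $F$ is compact and we get a sphere. Suppose that the trace exceeds $\tau$ somewhere on $F$. If its minimum on $F$ equals $\tau$, then $F^\tau$ is a convex subset of $\partial F$, and $(\partial F)^\tau=F^\tau$.

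Otherwise $F$ has a relative interior point $X_0$ of trace $\tau$. Since $F^\tau$ is compact, every ray from $X_0$ in $\operatorname{aff}F$ along which the trace does not increase meets $\partial F$, and it does so exactly once. Radial projection from $X_0$ is thus a continuous bijection of the compact set $(\partial F)^\tau$ onto a closed hemisphere. □

*Proof of Theorem 1.2.* Fix $\tau$ with $\mathcal B^\tau\neq\emptyset$. For $r+1\le s\le n$, let

$$P=\{(X,L):\ L\in Gr_s,\ X\in F_L^\tau\},\qquad P'=\{(X,L)\in P:\ \operatorname{rank}X<s\}.$$

A non-empty fiber $F_L^\tau$ of $P\to Gr_s$ is convex. By Section 3.2 and Lemma 3.3, it meets $P'$ in a contractible set or in a sphere of dimension at least $\binom{s+1}{2}-m-1\ge c-1$. By 3.1(a), the pair $(P,P')$ is $(c-1)$-connected.

A matrix of rank $s$ determines $L$. So 3.1(b), applied to $(X,L)\mapsto X$, shows that $(\mathcal B_s^\tau,\mathcal B_{s-1}^\tau)$ is $(c-1)$-connected. Composing over $s$, we find that $(\mathcal B^\tau,\mathcal B_r^\tau)$ is $(c-1)$-connected. As $\mathcal B^\tau$ is convex, $\mathcal B^\tau_r$ is $(c-2)$-connected. Finally, the image of any sphere in $\mathcal B_r$ lies in $\mathcal B_r^\tau$ for large $\tau$. □

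This argument loses the next degree only because of the faces $F_L$ whose boundary is a sphere of dimension exactly $c-1$. We now locate these faces.

**(3.4) Lemma.** *Suppose that $\mathcal B$ is bounded, $0\notin\mathcal A$ and $n\ge r+1$. Let $U$ be the set of $L\in Gr_{r+1}$ on which every non-zero $Q\in\mathcal W$ takes both signs. Then $U$ is open and semialgebraic, and the following statements hold.*

*(a) We have $L\in U$ if and only if $F_L$ contains a matrix of rank $r+1$ and $\dim F_L=c$.*

*(b) Over $U$, the pairs $(F_L,F'_L)$ form the disc and sphere bundles of a vector bundle $T$ of rank $c$. The sum of $T$ and a trivial bundle is isomorphic to the bundle with fibers $Sym(L)$.*

*Proof.* The set $U$ is semialgebraic by its definition, and it is open because the unit sphere of $\mathcal W$ is compact. Let $\mathcal A_0$ be the linear subspace parallel to $\mathcal A$ and fix $X_0\in\mathcal B$. Then $\mathcal W^\perp=\mathbb RX_0\oplus\mathcal A_0$ and $\dim\mathcal W=m-1$.

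Every non-zero $X\in\mathcal K_n\cap\mathcal W^\perp$ is a positive multiple of a point of $\mathcal B$. To see this, write $X=aX_0+Y$ with $Y\in\mathcal A_0$. If $a\le0$, then $Y=X-aX_0$ is a non-zero element of $\mathcal K_n$, and $\mathcal B$ contains the ray from $X_0$ in direction $Y$. Hence $a>0$ and $X/a\in\mathcal B$.

(a) Let $\varrho:\mathcal W\to Sym(L)$ be the orthogonal projection, that is, the restriction of quadratic forms to $L$. Then $L\in U$ if and only if $\varrho$ is injective and $\varrho(\mathcal W)\cap\mathcal K_n=\{0\}$.

The orthogonal complement of $\varrho(\mathcal W)$ in $Sym(L)$ is $\mathcal W^\perp\cap Sym(L)$. By the separation theorem, $\varrho(\mathcal W)\cap\mathcal K_n=\{0\}$ if and only if this complement contains a positive semidefinite matrix of rank $r+1$. By the preceding observation, this happens if and only if $F_L$ contains a matrix of rank $r+1$. In that case

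$$\dim F_L=\dim\big(\mathcal W^\perp\cap Sym(L)\big)-1=\binom{r+2}{2}-\dim\varrho(\mathcal W)-1=c+\dim\ker\varrho ,$$

and (a) follows.

(b) For $L\in U$, the space $T_L=\mathcal A_0\cap Sym(L)$ has dimension $c$, so the map $Sym(L)\to Sym_n/\mathcal A_0\cong\mathbb R^m$ is onto. Thus the spaces $T_L$ form a vector bundle $T$ with a trivial complement, and the spaces $\mathcal A\cap Sym(L)$ form an affine bundle. A local section of the latter that is positive definite on $L$ at one point remains so nearby. A partition of unity therefore gives a continuous choice of $X_L\in F_L$ of rank $r+1$.

For $Y\in T_L$, let $\mu_L(Y)$ be the largest eigenvalue of the operator $-X_L^{-1/2}YX_L^{-1/2}$ on $L$. Then $X_L+Y$ lies in $F_L$ if and only if $\mu_L(Y)\le1$, and in $F'_L$ if and only if $\mu_L(Y)=1$. The function $\mu$ is continuous on $T$ and positively homogeneous on the fibers. It is positive for $Y\neq0$ since $F_L$ is bounded. Radial rescaling gives the required identification. □

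The idea of the next proof is that, if $U$ is not the whole Grassmannian, each sphere $F'_L$ over $U$ can be carried to the boundary of $U$ and contracted there.

*Proof of Theorem 1.3.* If $0\in\mathcal A$, then $\mathcal B=\mathcal B_r=\{0\}$. By separation, $\mathcal W$ contains a negative definite matrix, so $\mathcal A$ is not exceptional and the theorem holds. We assume from now on that $0\notin\mathcal A$.

Write $Gr=Gr_{r+1}$. For a closed semialgebraic set $Z\subset Gr$, let

$$P(Z)=\{(X,L):\ L\in Z,\ X\in F_L\},\qquad P'(Z)=\{(X,L):\ L\in Z,\ X\in F'_L\},$$

and put $P=P(Gr)$, $P'=P'(Gr)$. The map $(P,P')\to(\mathcal B_{r+1},\mathcal B_r)$ satisfies 3.1(b). By Theorem 1.2 with $r+1$ in place of $r$, the set $\mathcal B_{r+1}$ is $(c+r)$-connected. Therefore

$$\widetilde H_{c-1}(\mathcal B_r)\cong H_c(P,P'),$$

and $\mathcal B_r$ is $(c-1)$-connected as soon as $(P,P')$ is $c$-connected. Note that $\mathcal A$ is exceptional if and only if $U=Gr$.

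*Suppose that $\mathcal A$ is not exceptional.* Then $Z_0=Gr\setminus U$ is closed and non-empty. Let $L\in Z_0$ and $F_L\ne\emptyset$. By Section 3.2 and Lemma 3.4(a), either $F'_L=F_L$ or $F'_L$ is a sphere of dimension at least $c$. By 3.1(a), the pair $\big(P(Z_0),P'(Z_0)\big)$ is $c$-connected.

Let $g(L)$ be the Euclidean distance from $L$ to $Z_0$, and let $Z=\{g\le\epsilon\}$. We apply 3.1(c) to the function $(X,L)\mapsto g(L)$ on $P$ and on $P'$. For small $\epsilon>0$, it shows that $\big(P(Z),P'(Z)\big)$ is $c$-connected. By 3.1(b), so is the inclusion $P'\subset P'\cup P(Z)$.

It remains to prove that the inclusion $P'\cup P(Z)\subset P$ is $c$-connected. Triangulate $Gr$ with $Z$ as a subcomplex. A closed simplex $\sigma\not\subset Z$ lies in $\{g\ge\epsilon\}\subset U$, so Lemma 3.4(b) gives a fiber-preserving homeomorphism

$$\big(P(\sigma),P'(\sigma)\big)\cong\big(\sigma\times\mathbb D^c,\ \sigma\times\mathbb S^{c-1}\big).$$

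Since $Gr$ is connected and $Z\neq\emptyset$, we can enlarge $Z$ to a subcomplex containing all vertices by repeatedly adding an edge with exactly one new vertex. Each such step attaches to $P'\cup P(Z)$ a cylinder $[0,1]\times\mathbb D^c$ along

$$\big(\{0\}\times\mathbb D^c\big)\cup\big([0,1]\times\mathbb S^{c-1}\big).$$

The cylinder deformation retracts onto this set, so the step is a homotopy equivalence. We then add the remaining simplices in order of dimension. Each has dimension at least 1, so it attaches a cell $\sigma\times\mathbb D^c$ of dimension at least $c+1$ along its boundary. Hence $(P,P')$ is $c$-connected.

*Suppose that $\mathcal A$ is exceptional.* Then $(P,P')$ is the pair of disc and sphere bundles of $T$ over the connected manifold $Gr$. By the Thom isomorphism with twisted coefficients, $H_c(P,P')$ is $\mathbb Z$ if $T$ is orientable and $\mathbb Z/2$ if it is not.

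By Lemma 3.4(b), $T$ is orientable if and only if the bundle $Sym(L)$ is. An orthogonal transformation $h$ of $\mathbb R^{r+1}$ acts on $Sym_{r+1}$ with determinant $(\det h)^{r+2}$. So $T$ is orientable for even $r$. For odd $r$, it is orientable if and only if the tautological bundle over $Gr$ is, that is, if and only if $n=r+1$. □

The next argument adapts the method of [Hopf 1940], which turns a non-singular symmetric bilinear map into an embedding of a projective space.

*Proof of Theorem 1.4.* Since $\mathcal A$ is exceptional, $0\notin\mathcal A$ and $\dim\mathcal W=m-1$. Put $p=r+2$. Restriction of forms to $\mathbb R^p\subset\mathbb R^n$ maps $\mathcal W$ isomorphically onto a subspace $\mathcal W'\subset Sym_p$ with the following property:

$$\text{an element of }\mathcal W'\text{ which is semidefinite on a hyperplane is zero.}\tag{$*$}$$

By separation, $\mathcal W'$ is orthogonal to a positive definite matrix $S$. Replacing $\mathcal W'$ by $S^{1/2}\mathcal W'S^{1/2}$ preserves $(*)$, so we may assume that $\mathcal W'$ consists of traceless matrices.

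Let $E$ be the quotient of the space of traceless matrices in $Sym_p$ by $\mathcal W'$, with any Euclidean norm. Then $\dim E=\binom{r+3}{2}-m=r+2+c$. For a unit vector $x\in\mathbb R^p$, put

$$\phi(x)=xx^t-I/p .$$

This matrix is negative definite on $x^\perp$, so its class in $E$ is non-zero by $(*)$. Normalizing the class gives a smooth map $\psi:\mathbb{RP}^{r+1}\to\mathbb S^{r+1+c}$.

Suppose that $\psi(x)=\psi(y)$. After exchanging $x$ and $y$ if necessary, there is $0<\lambda\le1$ such that

$$\phi(x)-\lambda\phi(y)=xx^t-\lambda yy^t-(1-\lambda)I/p\ \in\ \mathcal W'.$$

This matrix is negative semidefinite on $x^\perp$, so it is zero. Its vanishing on $x^\perp$ forces $\lambda=1$ and $y=\pm x$. Thus $\psi$ is injective.

Suppose that the differential of $\psi$ at $x$ annihilates $y\in x^\perp$. Then $M=xy^t+yx^t-\lambda\phi(x)$ lies in $\mathcal W'$ for some real $\lambda$. On $x^\perp$ its quadratic form is $z\mapsto\lambda\|z\|^2/p$, so $M=0$ by $(*)$. Hence $\|y\|^2=y^tMx=0$. So $\psi$ is an injective immersion of a compact manifold, and therefore an embedding. □

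*Proof of Corollary 1.5.* By Theorem 1.3, it suffices to show that $\mathcal A$ is not exceptional. Suppose that it is.

In case (b), there is a non-zero $Q\in\mathcal W$. Both $Q$ and $-Q$ have at least $n-r$ positive eigenvalues, so $n\le2r$, a contradiction.

In the other cases, put $d=r+1\ge2$. By Theorem 1.4, $\mathbb{RP}^d$ embeds smoothly in $\mathbb S^{d+c}$.

In case (a) we get an embedding in $\mathbb S^{d+1}$, which is impossible by [Hopf 1940]. We recall the reason. The image would divide the sphere into two compact connected manifolds $Y_1,Y_2$. With coefficients in $\mathbb Z/2$, the Mayer–Vietoris sequence shows that the generator of $H^1(\mathbb{RP}^d)$ extends to one of the $Y_i$. Alexander duality gives $H^d(Y_i)=0$, whereas the $d$-th power of the generator is non-zero.

We may now assume that $c\ge2$, so that $\mathbb{RP}^d$ embeds in $\mathbb R^{d+c}$. If $d$ is a power of 2, then $\mathbb{RP}^d$ has no smooth embedding in $\mathbb R^{2d-1}$, see Section 11 of [Milnor and Stasheff 1974]. This settles (c).

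For (d), let $\alpha(u)$ be the number of ones in the binary expansion of a positive integer $u$. By [Davis 1984], $\mathbb{RP}^{2(u+\alpha(u)-1)}$ does not immerse in $\mathbb R^{4u-2\alpha(u)}$. Take $u=\lfloor d/2\rfloor-\lfloor\log_2d\rfloor$, which is positive under the hypothesis of (d). Then $\alpha(u)\le\lfloor\log_2d\rfloor$, so

$$2(u+\alpha(u)-1)\le d\qquad\text{and}\qquad 4u-2\alpha(u)\ge2d-2-6\log_2d\ge d+c .$$

This contradicts the existence of the embedding.

The last assertion follows from (a) for $c=1$ and from Theorem 1.2 for $c\ge2$. □

## 4. Examples and Related Results from Matrix Theory

Spaces of matrices with many positive eigenvalues also occur in the recovery of low-rank matrices from linear measurements, see [Chen et al. 2013] and [Kech 2015]. We borrow from those papers the idea of imposing equations on antidiagonals.

**(4.1) Example.** Let $n=r+2$ and $1\le m\le\binom{r+1}{2}$, that is, $r+1\le c<\binom{r+2}{2}$. We construct an exceptional subspace with $\mathcal B$ bounded.

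Let $\mathcal V$ be the space of traceless matrices $V=(v_{ij})\in Sym_n$ such that

$$\sum_{i\le j,\ i+j=k}v_{ij}=0\qquad\text{for } k=2,\dots,2n .$$

Then $\dim\mathcal V\ge\binom{n+1}{2}-2n=\binom{r+1}{2}-1$. Let $V_k$ be the matrix obtained from $V$ by keeping only the entries with $i+j=k$. It has one positive eigenvalue for each non-zero entry above the diagonal, and one more if it has a positive diagonal entry.

If $V\in\mathcal V$ is non-zero, then some $V_k$ has two positive eigenvalues. Indeed, if the diagonal of $V$ is non-zero, then some $v_{ii}$ is positive and we take $k=2i$. Otherwise any non-zero $V_k$ will do. By compactness, there is $0<q<1$ such that for every $V\in\mathcal V$ of Frobenius norm 1, some $V_k$ has two eigenvalues greater than $q$.

Let $Q(V)=\big(q^{-(i-j)^2}v_{ij}\big)$ and let $D_k$ be the diagonal matrix with entries $q^{(2i-k)^2/2}$. Then

$$D_kQ(V)D_k=\big(q^{(i+j-k)^2}v_{ij}\big),$$

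which differs from $V_k$ by a matrix of norm at most $q$ when $V$ has norm 1. By Weyl's inequality and the law of inertia, $Q(V)$ has at least two positive eigenvalues for every non-zero $V\in\mathcal V$.

Choose an $(m-1)$-dimensional subspace $\mathcal W\subset Q(\mathcal V)$. It has no non-zero semidefinite element, so $\mathcal W^\perp$ contains a positive definite matrix. Then $\mathcal A=\{X\in\mathcal W^\perp:\operatorname{tr}X=1\}$ is exceptional of codimension $m$, and $\mathcal B$ is non-empty and bounded.

**(4.2) Example.** Two classical spaces illustrate the two groups in Theorem 1.3, both with $c=2$. For $r=1$, $n\ge3$ and $\mathcal A=\{\operatorname{tr}X=1\}$, we have $\mathcal B_1=\mathbb{RP}^{n-1}$, with first homology group $\mathbb Z/2$.

For $r=2$, identify $\mathbb R^4$ with $\mathbb C^2$, let $\mathcal W$ be the 3-dimensional space of traceless Hermitian forms, and let $\mathcal A=\{X\in\mathcal W^\perp:\operatorname{tr}X=1\}$. Every non-zero element of $\mathcal W$ has real signature $(2,2)$, so $\mathcal A$ is exceptional. The set $\mathcal B_2$ consists of the halves of the orthogonal projections onto Lagrangian planes, and its first homology group is $\mathbb Z$. This example also shows that the assumption on $r+1$ in Corollary 1.5(c) cannot be dropped.

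By a theorem of [Friedland and Loewy 1976], for $2\le k\le n-1$, every subspace of $Sym_n$ of dimension $(k-1)(2n-k+2)/2$ contains a non-zero matrix whose largest eigenvalue has multiplicity at least $k$. We can now describe the set of all such matrices. Adding a multiple of $I$ does not change multiplicities, so we consider subspaces not containing $I$.

**(4.3) Theorem.** *Let $2\le k\le n-1$ and $c\ge0$. Let $\mathcal V\subset Sym_n$ be a subspace of dimension $(k-1)(2n-k+2)/2+c$ with $I\notin\mathcal V$. Let $\mathcal E$ be the set of matrices of norm $1$ in $\mathcal V$ whose largest eigenvalue has multiplicity at least $k$. Then $\mathcal E$ is $(c-2)$-connected. If $\mathbb{RP}^{n-k+1}$ has no smooth embedding in $\mathbb S^{n-k+1+c}$, then $\mathcal E$ is $(c-1)$-connected. In particular, $\mathcal E$ is path-connected whenever $c\ge1$.*

*Proof.* Put $r=n-k$ and $\mathcal A=\{X\in\mathcal V\oplus\mathbb RI:\operatorname{tr}X=1\}$. Then $\mathcal B$ is non-empty and bounded, and

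$$\operatorname{codim}\mathcal A=\binom{n+1}{2}-\dim\mathcal V=\binom{r+2}{2}-c .$$

Send $V\in\mathcal E$ to the matrix $\lambda_{\max}(V)I-V$ divided by its trace. This is a continuous map $\mathcal E\to\mathcal B_r$. Conversely, each $X\in\mathcal B_r$ is uniquely of the form $aI-V$ with $V\in\mathcal V$. Since $X$ is non-zero, singular and positive semidefinite, we have $V\ne0$ and $a=\lambda_{\max}(V)$, with multiplicity at least $k$. So the map is bijective, and it is a homeomorphism by compactness. Now apply Theorems 1.2–1.4 and Corollary 1.5. □

**(4.4) Hermitian matrices.** Theorems 1.2 and 1.3 hold for complex Hermitian matrices, with $m$ the real codimension, $c=(r+1)^2-m$, and the group $\mathbb Z$ in every exceptional case. Only two changes are needed in the proofs. The dimension $\binom{s+1}{2}$ of $Sym(L)$ becomes $s^2$, and $T$ is always orientable because complex Grassmannians are simply connected. As before, there are no exceptions when $m\ge2$ and $n\ge2r+1$. The case $r=1$, $m=3$ recovers the theorem of [Lyubich and Markus 1997] that the joint level sets of two Hermitian forms on the unit sphere of $\mathbb C^n$ are connected for $n\ge3$.

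## References

[Agrachev and Lerario 2012] A. Agrachev and A. Lerario, Systems of quadratic inequalities, *Proc. London Math. Soc.* **105** (2012), 622–660.

[Barvinok 1995] A. Barvinok, Problems of distance geometry and convex properties of quadratic maps, *Discrete Comput. Geom.* **13** (1995), 189–202.

[Barvinok 2001] A. Barvinok, A remark on the rank of positive semidefinite matrices subject to affine constraints, *Discrete Comput. Geom.* **25** (2001), 23–31.

[Bezdek and Connelly 2002] K. Bezdek and R. Connelly, Pushing disks apart: the Kneser–Poulsen conjecture in the plane, *J. Reine Angew. Math.* **553** (2002), 221–236.

[Bochnak, Coste and Roy 1998] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[Boumal, Voroninski and Bandeira 2020] N. Boumal, V. Voroninski and A. S. Bandeira, Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs, *Comm. Pure Appl. Math.* **73** (2020), 581–608.

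[Chen et al. 2013] J. Chen, H. Dawkins, Z. Ji, N. Johnston, D. Kribs, F. Shultz and B. Zeng, Uniqueness of quantum states compatible with given measurement results, *Phys. Rev. A* **88** (2013), 012109.

[Davis 1984] D. M. Davis, A strong non-immersion theorem for real projective spaces, *Ann. of Math.* **120** (1984), 517–528.

[Durfee 1983] A. H. Durfee, Neighborhoods of algebraic sets, *Trans. Amer. Math. Soc.* **276** (1983), 517–530.

[Friedland and Loewy 1976] S. Friedland and R. Loewy, Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue, *Pacific J. Math.* **62** (1976), 389–399.

[Fulton and Lazarsfeld 1981] W. Fulton and R. Lazarsfeld, On the connectedness of degeneracy loci and special divisors, *Acta Math.* **146** (1981), 271–283.

[Hatcher 2002] A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

[Hopf 1940] H. Hopf, Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven Räume, *Vierteljschr. Naturforsch. Ges. Zürich* **85** (1940), Beiblatt, 165–177.

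[Kech 2015] M. Kech, Explicit frames for deterministic phase retrieval via PhaseLift, arXiv:1508.00522.

[Larman and Rogers 1970] D. G. Larman and C. A. Rogers, Paths in the one-skeleton of a convex body, *Mathematika* **17** (1970), 293–314.

[Lyubich and Markus 1997] Yu. Lyubich and A. Markus, Connectivity of level sets of quadratic forms and Hausdorff–Toeplitz type theorems, *Positivity* **1** (1997), 239–254.

[Milnor and Stasheff 1974] J. W. Milnor and J. D. Stasheff, *Characteristic Classes*, Princeton University Press, Princeton, 1974.

[Pataki 1998] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Math. Oper. Res.* **23** (1998), 339–358.

[Schütz 2013] D. Schütz, Homology of moduli spaces of linkages in high-dimensional Euclidean space, *Algebr. Geom. Topol.* **13** (2013), 1183–1224.

[Smale 1957] S. Smale, A Vietoris mapping theorem for homotopy, *Proc. Amer. Math. Soc.* **8** (1957), 604–610.

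[Waldspurger and Waters 2020] I. Waldspurger and A. Waters, Rank optimality for the Burer–Monteiro factorization, *SIAM J. Optim.* **30** (2020), 2577–2602.
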